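# Optimal Stability of Wasserstein Barycenters via Perturbed Leaders

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far a Wasserstein barycenter can move when the measures being averaged are perturbed or subsampled. Our approach comes from non-convex online learning with memory, where a random linear perturbation makes a global maximizer move slowly. An optimal transport map is such a maximizer, with the source measure playing the role of the noise. We use this to show that the barycenter objective is strongly convex in $W_1$ whenever a positive fraction of the measures have bounded density. On a bounded domain, the barycenter is then $1/4$-Hölder in $W_2$ as a function of its inputs, improving the exponent $1/6$ of Carlier, Delalande and Mérigot. The empirical barycenter of $m$ measures converges at rate $m^{-1/2}$ in $W_1$ and $m^{-1/4}$ in $W_2$, with no smoothness or curvature assumption. Two examples show that all of these exponents are optimal in every dimension $d\ge2$.

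## 1 Introduction

We study the reliability of averaging probability measures by optimal transport when the measures are known only approximately, or when only a sample of them is available.

Let $P$ be a distribution over probability measures on a ball in $\mathbb R^d$. Its barycenter $\mu_P$ minimizes $\int W_2^2(\rho,\mu)\,dP(\rho)$ over $\mu$. Suppose we hold a surrogate $Q$ for $P$, obtained for instance by discretizing each measure or by drawing $m$ measures from $P$. The transport maps involved may be discontinuous, and the barycenter may have disconnected support. We seek the best possible bound on the distance from $\mu_Q$ to $\mu_P$.

**Statement of Contributions.** We determine the optimal exponents for this problem. The idea is taken from the disturbance generator of Ghai, Snyder, Majumdar and Hazan (2020). That algorithm maximizes a non-convex reward plus a random linear term. It can cope with rewards that have memory because this perturbed leader moves little, on average, when the reward changes.

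We regard an input measure as the random linear term and a Kantorovich potential as the cumulative loss. We then sharpen the movement bound so that it depends on the loss the leader actually saves by moving. In this form it says that $W_2^2(\rho,\cdot)$ is strongly convex, which yields the following bounds.

| Surrogate $Q$ | Carlier et al. (2024), in $W_2$ | This paper, in $W_2$ | This paper, in $W_1$ |
|---|---|---|---|
| Within transport distance $\varepsilon$ | $\varepsilon^{1/6}$ | $\varepsilon^{1/4}$ | $\varepsilon^{1/2}$ |
| Within total variation $\varepsilon$ | $\varepsilon^{1/5}$ | $\varepsilon^{1/2}$ | $\varepsilon$ |
| $m$ independent samples | $m^{-1/30}$ | $m^{-1/4}$ | $m^{-1/2}$ |

Our hypothesis is weaker than theirs. Every entry in the last two columns has a matching lower bound with only three measures, one of which is uniform on a cube.

### 1.1 Related Work

**Stability of barycenters.** Agueh and Carlier (2011) introduced Wasserstein barycenters, and Le Gouic and Loubes (2017) proved qualitative stability. The closest work, and the best general bounds known to us, are those of Carlier, Delalande and Mérigot (2024). They require a positive fraction of the measures to have densities bounded above and below on sufficiently regular, well-connected supports. The plan of deriving stability from convexity along mixtures is theirs. Their growth bound involves $W_2^6$, whereas ours involves $W_1^2$.

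Le Gouic, Paris, Rigollet and Stromme (2023) obtain the rate $m^{-1/2}$ in $W_2$ when the potentials from the barycenter are $\alpha$-strongly convex and $\beta$-smooth with $\beta-\alpha<1$. Theorem 9 shows that this rate is unattainable in our generality.

**Stability of transport maps.** Delalande and Mérigot (2023) proved that transport maps are $1/6$-Hölder from $W_1$ to $L^2$. They too use that the Laplacian of a Lipschitz convex function has bounded integral. We recall that a 2026 preprint of Mérigot improves the exponent to $1/4$. That exponent for maps also follows from Theorem 4. We claim no novelty for it, and a similar inequality may be implicit there. The transport literature is quoted from memory and may omit very recent work. Our proofs use none of these stability results.

**Perturbed leaders and learning.** Movement bounds for non-convex perturbed leaders are due to Agarwal, Gonen and Hazan (2019) and Suggala and Netrapalli (2020). Ghai et al. (2020, App. A) applied them to losses with memory. Controlling a perturbed leader through the trace of a Hessian appears in Abernethy et al. (2014). The duality between perturbed maximization and transport is familiar in discrete choice (Chiong, Galichon and Shum, 2016), and softmax smoothing is a standard tool in transport stability. Our statistical argument is the replace-one method of Bousquet and Elisseeff (2002) and Shalev-Shwartz et al. (2010).

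## 2 Setting and Background

### 2.1 Notation

Let $\Omega\subset\mathbb R^d$ be the closed ball of radius $R$ about the origin, with volume $|\Omega|$. Let $\mathcal P$ be the set of probability measures on $\Omega$. The $p$-Wasserstein distance is $W_p$, where $1\le p<\infty$ unless we write $W_\infty$. We use that $W_1(\mu,\nu)$ is a norm of $\mu-\nu$, and that

$$W_p^p\le(2R)^{p-1}W_1\quad\text{on }\mathcal P. \tag{1}$$

### 2.2 Setting

For a distribution $P$ on $\mathcal P$, put

$$\ell(\rho,\mu)=\tfrac12W_2^2(\rho,\mu),\qquad V_P(\mu)=\int\ell(\rho,\mu)\,dP(\rho).$$

A *barycenter* $\mu_P$ is a minimizer of $V_P$ over $\mathcal P$. One exists by compactness. The cost $|x-y|^2/2$ is $2R$-Lipschitz in each variable on $\Omega$, so gluing couplings gives

$$|\ell(\rho,\mu)-\ell(\rho,\nu)|\le2R\,W_1(\mu,\nu), \tag{2}$$

and likewise in the first argument. We compare two distributions on $\mathcal P$ by

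$$\mathrm{TV}(P,Q)=\sup_E|P(E)-Q(E)|,\qquad \mathcal W(P,Q)=\inf\mathbb E\,W_1(\rho,\rho'),$$

where the infimum is over couplings of $\rho\sim P$ and $\rho'\sim Q$. Carlier et al. use $W_2$ inside this expectation. That distance is larger, so our upper bounds apply to it as well.

### 2.3 Assumptions

**Definition 1 (Movement constant).** For absolutely continuous $\rho\in\mathcal P$, let

$$K(\rho)=\sup\Big\{\int\Delta\varphi\,d\rho:\ \varphi\in C^2(\mathbb R^d)\text{ convex},\ |\nabla\varphi|\le R\text{ on }\Omega\Big\}.$$

For all other $\rho$, let $K(\rho)=\infty$.

Taking $\varphi=|x|^2/2$ shows $K\ge d$. Since $\Delta\varphi\ge0$, the divergence theorem gives

$$K(\rho)\le\|\rho\|_\infty\,R\,|\partial\Omega|=d\,|\Omega|\,\|\rho\|_\infty .$$

If the density is Lipschitz on $\mathbb R^d$, integration by parts also gives $K(\rho)\le R\int|\nabla\rho|$. This can be much smaller in high dimension.

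**Assumption 2 (Some measures are spread out).** $\kappa(P):=\int K(\rho)^{-1}\,dP(\rho)>0$.

The assumption holds whenever $P$ gives positive probability to measures with bounded density. The remaining measures are arbitrary, and nothing is assumed about $Q$.

## 3 Perturbed Leaders and Optimal Transport

Sec. 3.1 identifies transport maps with perturbed leaders. Sec. 3.2 states the movement bound on which all of our upper bounds rest.

### 3.1 Transport maps as leaders

For $\psi\in C(\Omega)$, not necessarily convex, define

$$\psi^*(x)=\max_{y\in\Omega}\{x\cdot y-\psi(y)\},\qquad T_\psi(x)=\operatorname*{argmax}_{y\in\Omega}\{x\cdot y-\psi(y)\}.$$

Every maximizer is a subgradient of the convex function $\psi^*$. Hence $T_\psi(x)$ is unique for Lebesgue-almost every $x$. It is the leader for the loss $\psi$ under the perturbation $x$.

**Theorem 3 (Kantorovich duality; see Villani, 2009, Thm. 5.10).** For $\rho,\mu\in\mathcal P$,

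$$\ell(\rho,\mu)=\max_{\psi\in C(\Omega)}\Big\{\int\big(\tfrac12|x|^2-\psi^*\big)\,d\rho+\int\big(\tfrac12|y|^2-\psi\big)\,d\mu\Big\}.$$

If $\rho$ is absolutely continuous and $\psi$ attains the maximum, then $T_\psi$ pushes $\rho$ forward to $\mu$.

### 3.2 Movement of the leader

**Theorem 4.** Let $K(\rho)<\infty$ and $\psi_0,\psi_1\in C(\Omega)$. Let $\mu_i$ be the law of $T_{\psi_i}(x)$ for $x\sim\rho$. Then

$$W_1^2(\mu_0,\mu_1)\le\Big(\int|T_{\psi_1}-T_{\psi_0}|\,d\rho\Big)^2\le K(\rho)\int(\psi_1-\psi_0)\,d(\mu_0-\mu_1).$$

If $\psi_1-\psi_0$ is $L$-Lipschitz, the last integral is at most $L$ times the expected movement. The movement is then at most $K(\rho)L$, which is the type of estimate used for learning with memory. Keeping the integral gives strong convexity.

**Corollary 5.** Let $\rho,\mu_0,\mu_1\in\mathcal P$ and $\mu_t=(1-t)\mu_0+t\mu_1$, with $t\in[0,1]$. Then

$$\ell(\rho,\mu_t)\le(1-t)\ell(\rho,\mu_0)+t\,\ell(\rho,\mu_1)-\frac{t(1-t)}{2K(\rho)}W_1^2(\mu_0,\mu_1).$$

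Both statements are proved in App. A.

## 4 Estimator and Main Theorems

Our first result applies to an arbitrary surrogate.

**Theorem 6.** Suppose Assumption 2 holds, and write $\kappa=\kappa(P)$. Then $\mu_P$ is unique, and

$$V_P(\nu)-V_P(\mu_P)\ge\frac\kappa2W_1^2(\nu,\mu_P)\qquad\text{for all }\nu\in\mathcal P. \tag{3}$$

For every $Q$, every barycenter $\mu_Q$ and every $p\ge1$,

$$W_p(\mu_P,\mu_Q)\le2R\,\min\left\{\Big(\frac{2\,\mathcal W(P,Q)}{R\kappa}\Big)^{1/(2p)},\ \Big(\frac{4\,\mathrm{TV}(P,Q)}{\kappa}\Big)^{1/p}\right\}.$$

For estimation, draw $\rho_1,\dots,\rho_m$ independently from $P$. Let $\hat\mu_m$ be any measurably chosen barycenter of $P_m=\frac1m\sum_i\delta_{\rho_i}$, with no regularization. Applying Theorem 6 directly with $Q=P_m$ would give a poor rate, because $\mathcal P$ is infinite-dimensional. We instead apply it to two samples that differ in one measure.

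**Theorem 7.** Under Assumption 2,

$$\mathbb E\,W_1^2(\hat\mu_m,\mu_P)\le\frac{96R^2}{\kappa^2m},\qquad \mathbb E\,W_p(\hat\mu_m,\mu_P)\le2R\Big(\frac{24}{\kappa^2m}\Big)^{1/(2p)}.$$

The proofs are in App. B.

## 5 Examples

Two examples show that these exponents cannot be improved. Throughout, $d\ge2$, $R=9+\sqrt d$, and $\rho_\square$ is uniform on $[-\frac12,\frac12]^d$. Other radii follow by scaling. Each distribution below gives weight at least $1/3$ to $\rho_\square$. Thus $\kappa\ge1/(3d|\Omega|)$, and the stronger hypotheses of Carlier et al. also hold with fixed constants.

### 5.1 Example 1: Moving One Measure

**Theorem 8.** There is an absolute constant $a>0$ with the following property. For every integer $N\ge1$ and $h=1/(2N+1)$, there are $\alpha,\alpha',\beta\in\mathcal P$ with $W_\infty(\alpha,\alpha')\le16h^2$ such that the distributions

$$P=\tfrac13(\delta_{\rho_\square}+\delta_\alpha+\delta_\beta),\qquad Q=\tfrac13(\delta_{\rho_\square}+\delta_{\alpha'}+\delta_\beta)$$

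satisfy $W_p^p(\mu_P,\mu_Q)\ge ah/32$ for all $p\ge1$.

The exponent $1/(2p)$ is therefore optimal whichever Wasserstein distance is used to measure the input error.

In the construction (App. D), $\beta$ cuts the barycenter into two rows of thin vertical strips. A sawtooth of height $O(h^2)$ in the potential of $\alpha$ has slope of order $h$ on every upper strip, and it resets in the gaps between strips. The whole upper row is pushed sideways, which carries mass of order $h$ across a gap of constant width.

### 5.2 Example 2: Changing the Weights

Let $\nu_\pm$ be uniform on $\{v_\pm,-v_\pm\}$, where $v_\pm=(\frac12,\pm\frac14,0,\dots,0)$. For $\lambda\in[\frac15,\frac14]$, put

$$P_\lambda=(1-2\lambda)\delta_{\rho_\square}+\lambda\delta_{\nu_+}+\lambda\delta_{\nu_-}.$$

Note that $\mathrm{TV}(P_\lambda,P_{\lambda'})=2|\lambda-\lambda'|$.

**Theorem 9.** For all $p\ge1$,

$$W_p(\mu_{P_\lambda},\mu_{P_{\lambda'}})\ge\tfrac15\big(|\lambda-\lambda'|/2\big)^{1/p}.$$

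Moreover, every estimator $\tilde\mu$ based on $m$ independent draws from $P_\lambda$ satisfies

$$\sup_\lambda\mathbb E\,W_p(\tilde\mu,\mu_{P_\lambda})\ge\tfrac1{800}\,m^{-1/(2p)}.$$

The empirical barycenter thus attains the minimax rate in $m$ for every $p$. The proof is in App. E.

## 6 Conclusions

The slow movement of perturbed leaders determines the optimal stability exponents and sampling rates of Wasserstein barycenters on bounded domains.

Several questions remain. Our examples use some measures that are singular or highly concentrated. Do the $W_2$ exponents improve when every input has a density bounded above and below on a convex set? What is the optimal dependence on $\kappa$? It would also be useful to extend the movement bound to unbounded supports and to other transport costs.

## Appendix A. Movement and Strong Convexity

**Proof of Theorem 4.** The first inequality holds because $(T_{\psi_0}(x),T_{\psi_1}(x))$ couples $\mu_0$ and $\mu_1$.

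For the second, put $f=\psi_1-\psi_0$ and $\psi_s=\psi_0+sf$. Fix $\eta>0$ and define

$$\varphi_s(x)=\eta\log\int_\Omega e^{(x\cdot y-\psi_s(y))/\eta}\,dy.$$

Let $\pi_{s,x}$ be the probability measure on $\Omega$ with density proportional to the integrand. Let $\bar y_s(x)$ and $\bar f_s(x)$ be the means of $y$ and $f(y)$ under it. The function $\varphi_s$ is smooth and convex, and $\nabla\varphi_s=\bar y_s\in\Omega$. Hence $\int\Delta\varphi_s\,d\rho\le K(\rho)$.

Differentiating under the integral, with expectations taken under $\pi_{s,x}$, gives

$$\Delta\varphi_s=\frac{\mathbb E|y-\bar y_s|^2}{\eta},\qquad 
\partial_s\bar f_s=-\frac{\mathbb E(f-\bar f_s)^2}{\eta},\qquad 
\partial_s\bar y_s=-\frac{\mathbb E[(y-\bar y_s)(f-\bar f_s)]}{\eta}.$$

By Cauchy–Schwarz, $|\partial_s\bar y_s|^2\le\Delta\varphi_s\cdot(-\partial_s\bar f_s)$. A second application, now with respect to $ds\,d\rho$, yields

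$$\Big(\int|\bar y_1-\bar y_0|\,d\rho\Big)^2
\le\Big(\int_0^1\!\!\int\Delta\varphi_s\,d\rho\,ds\Big)\int(\bar f_0-\bar f_1)\,d\rho
\le K(\rho)\int(\bar f_0-\bar f_1)\,d\rho.$$

Let $\eta\to0$. Every nonempty relatively open subset of $\Omega$ has positive volume. So for $i\in\{0,1\}$, the measure $\pi_{i,x}$ converges weakly to the point mass at $T_{\psi_i}(x)$ whenever that maximizer is unique. This holds $\rho$-almost everywhere, and bounded convergence finishes the proof. ∎

**Proof of Corollary 5.** Let $g(t)=\ell(\rho,\mu_t)$ and $W=W_1(\mu_0,\mu_1)$. By Theorem 3, $g$ is a maximum of affine functions, which settles the case $K(\rho)=\infty$.

Otherwise, let $\psi_t$ attain the maximum for $(\rho,\mu_t)$. Then

$$b_t=\int\big(\tfrac12|y|^2-\psi_t\big)\,d(\mu_1-\mu_0)$$

is a subgradient of $g$ at $t$. For $s<t$, Theorem 4 gives

$$(t-s)(b_t-b_s)=\int(\psi_t-\psi_s)\,d(\mu_s-\mu_t)\ge\frac{W_1^2(\mu_s,\mu_t)}{K(\rho)}=\frac{(t-s)^2W^2}{K(\rho)}.$$

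Thus $b_t-tW^2/K(\rho)$ is nondecreasing. By (2), $g$ is Lipschitz, and $g'(t)=b_t$ almost everywhere. Therefore $g(t)-t^2W^2/(2K(\rho))$ is convex, which gives the claim. ∎

## Appendix B. Applying the Movement Bound to Barycenters

**Proof of Theorem 6.** Let $\mu_0$ be a barycenter of $P$ and let $\mu_1=\nu$. Integrate Corollary 5 against $P$, and use $V_P(\mu_t)\ge V_P(\mu_0)$. Dividing by $t$ and letting $t\to0$ gives (3), and hence uniqueness.

Now put $W=W_1(\mu_P,\mu_Q)$ and $D(\rho)=\ell(\rho,\mu_Q)-\ell(\rho,\mu_P)$. By (2), $|D|\le2RW$, and $D$ is $4R$-Lipschitz with respect to $W_1$. Optimality of $\mu_Q$ gives $\int D\,dQ\le0$. Therefore

$$\frac\kappa2W^2\le\int D\,d(P-Q)\le4R\min\{\mathcal W(P,Q),\ W\cdot\mathrm{TV}(P,Q)\}.$$

It follows that $W^2\le8R\,\mathcal W(P,Q)/\kappa$ and $W\le8R\,\mathrm{TV}(P,Q)/\kappa$. The bound for $W_p$ follows from (1). ∎

**Proof of Theorem 7.** Let $\hat\mu^{(i)}$ be the estimator after $\rho_i$ is replaced by an independent copy $\rho_i'$. This changes $P_m$ by at most $1/m$ in total variation. Put $\hat\kappa=\kappa(P_m)$. Theorem 6 applied to $P_m$ gives

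$$W_1(\hat\mu_m,\hat\mu^{(i)})\le\min\{2R,\ 8R/(m\hat\kappa)\},$$

where the right side is $2R$ if $\hat\kappa=0$.

The variable $\hat\kappa$ is an average of $m$ independent variables in $[0,1]$ with mean $\kappa$. By Chebyshev's inequality, $\Pr(\hat\kappa<\kappa/2)\le4/(m\kappa)$. Hence

$$\mathbb E\,W_1(\hat\mu_m,\hat\mu^{(i)})\le\frac{16R}{m\kappa}+\frac{8R}{m\kappa}=\frac{24R}{m\kappa}.$$

The pairs $(\rho_i,\hat\mu_m)$ and $(\rho_i',\hat\mu^{(i)})$ have the same law. By (2),

$$\mathbb E\big[V_P(\hat\mu_m)-V_{P_m}(\hat\mu_m)\big]=\frac1m\sum_i\mathbb E\big[\ell(\rho_i',\hat\mu_m)-\ell(\rho_i',\hat\mu^{(i)})\big]\le\frac{48R^2}{m\kappa}.$$

Also $\mathbb E\,V_{P_m}(\hat\mu_m)\le\mathbb E\,V_{P_m}(\mu_P)=V_P(\mu_P)$. The first claim now follows from (3). The second follows from (1) and Jensen's inequality. ∎

## Appendix C. Certifying a Barycenter

Both examples use the following form of the optimality condition of Agueh and Carlier (2011).

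**Lemma 10.** Let $\lambda_0,\dots,\lambda_n>0$ have sum $\Lambda$, and let $\Psi_1,\dots,\Psi_n:\mathbb R^d\to\mathbb R$ be convex. Let $Y_0,\dots,Y_n$ be random vectors in $\Omega$. Suppose that, almost surely, $Z$ maximizes

$$z\mapsto\lambda_0Y_0\cdot z-\tfrac12|z|^2+\sum_{i\ge1}\lambda_i\Psi_i(z) \tag{4}$$

over $\mathbb R^d$, and $Y_i\in\partial\Psi_i(Z)$ for $i\ge1$. Then the law of $Z/\Lambda$ is a barycenter of the laws of the $Y_i$ with weights $\lambda_i/\Lambda$.

**Proof.** Replace each $\Psi_i$ in (4) by its supporting affine function at $Z$ with slope $Y_i$. The point $Z$ remains a maximizer, so $Z=\sum_{i\ge0}\lambda_iY_i$.

Let $\Phi(y_0)$ be the supremum of (4) with $y_0$ in place of $Y_0$. Let $\Psi_i^*$ be the Legendre conjugate of $\Psi_i$ on $\mathbb R^d$. For all $z,y_0,\dots,y_n$,

$$z\cdot\sum_{i\ge0}\lambda_iy_i-\tfrac12|z|^2\le\Phi(y_0)+\sum_{i\ge1}\lambda_i\Psi_i^*(y_i).$$

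Equivalently,

$$\sum_{i\ge0}\frac{\lambda_i}2\Big|y_i-\frac z\Lambda\Big|^2\ge\sum_{i\ge0}\frac{\lambda_i}2|y_i|^2-\frac1\Lambda\Big(\Phi(y_0)+\sum_{i\ge1}\lambda_i\Psi_i^*(y_i)\Big).$$

Equality holds at $(Z,Y_0,\dots,Y_n)$, where every term is bounded. The expectation of the right side depends only on the individual laws of the $y_i$.

Given a competitor $\nu$, let $z/\Lambda$ have law $\nu$, and couple it optimally with the law of each $Y_i$. Taking expectations shows that the objective at $\nu$ is at least the objective at the law of $Z/\Lambda$. ∎

We describe both examples for $d=2$. For $d>2$, let the functions $\Psi_i$ ignore the extra coordinates. These coordinates then decouple in (4), and the proofs are unchanged.

## Appendix D. Proof of Theorem 8

We apply Lemma 10 with three unit weights and $Y_0=X\sim\rho_\square$.

**The potentials.** Fix a smooth $4$-periodic function $\omega$ with $\omega(s)=s$ for $|s|\le\frac32$. Fix a smooth function $\chi$ equal to $0$ on $(-\infty,-1]$ and to $1$ on $[1,\infty)$. Put

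$$\theta=ah,\qquad k=1-2h^2\ge\tfrac79,\qquad w(s)=ah^2\omega(s/h),\qquad H(z)=\chi(z_2)w(z_1).$$

Choose the absolute constant $a\in(0,\frac18]$ small enough that

$$|\partial_{11}H|\le\tfrac14,\qquad|\partial_{12}H|\le\tfrac h2,\qquad|\partial_{22}H|\le h^2 .$$

In particular $|w''|\le\frac14$. Note that $w'=\theta$ within distance $3h/2$ of $4h\mathbb Z$, and that $4=(2N+1)\cdot4h$ is a period of $w$. Define

$$\Psi_1(z)=\tfrac14z_1^2+h^2z_2^2+H(z)+2|z_1|,\qquad 
\Psi_2(z)=\max_{\sigma=\pm1,\ |j|\le N}\{jhz_1+2\sigma z_2-c_{\sigma,j}\},$$

where $j$ is an integer and the constants $c_{\sigma,j}$ are chosen below. The Hessian of the smooth part of $\Psi_1$ has diagonal entries at least $\frac14$ and $h^2$. Its off-diagonal entry has size at most $h/2$. So both functions are convex.

**Maximizing over $z$.** Fix $x$ in the square and a pair $(\sigma,j)$, and put $u=x_1+jh$. Up to the constant $-c_{\sigma,j}$, the objective (4) is

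$$uz_1-\tfrac14z_1^2+2|z_1|+(x_2+2\sigma)z_2-\tfrac k2z_2^2+\chi(z_2)w(z_1).$$

This is strictly concave in $z_2$. The point

$$z_2=(x_2+2\sigma)/k \tag{5}$$

has sign $\sigma$ and size at least $\frac32$. Thus $\chi'$ vanishes there, and (5) is the maximizer.

Write $w_+=w$ and $w_-=0$. The maximum over $z$ is $(x_2+2\sigma)^2/(2k)+G_\sigma(u)$, where

$$G_\sigma(u)=\max_{z_1}\{uz_1-\tfrac14z_1^2+2|z_1|+w_\sigma(z_1)\}
=4|u|+4+\max_s\{us-\tfrac14s^2+w_\sigma(s)\}.$$

For the second equality, write $2|z_1|=\max_{e=\pm1}2ez_1$, substitute $z_1=s+4e$, and use periodicity.

The last problem is strictly concave. Its solution $s_\sigma(u)$ satisfies $s/2-w_\sigma'(s)=u$ and is strictly increasing in $u$. Thus $G_\sigma$ is strictly convex. For $u\ne0$, the maximizing first coordinate is

$$z_1=G_\sigma'(u)=s_\sigma(u)+4\operatorname{sgn}u. \tag{6}$$

Here $s_-(u)=2u$. Also $s_+(u)=2u+2\theta$ whenever $2u+2\theta$ lies within $3h/2$ of $4h\mathbb Z$.

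**Maximizing over $j$.** For $-N<j\le N$, let $t_j=(j-\frac12)h$, and take parameters $\delta_j\in[0,\theta/4]$. Define

$$J_-(t)=-N+\#\{j:t_j<t\},\qquad J_+(t)=-N+\#\{j:t_j+\delta_j<t\}.$$

Each difference $G_\sigma(t+jh)-G_\sigma(t+(j-1)h)$ is strictly increasing in $t$. Set $c_{\sigma,j}-c_{\sigma,j-1}$ equal to its value at $t_j$ if $\sigma=-1$, and at $t_j+\delta_j$ if $\sigma=+1$. These thresholds increase with $j$. Therefore $J_\sigma(t)$ attains the maximum in

$$U_\sigma(t)=\max_j\{G_\sigma(t+jh)-c_{\sigma,j}\}.$$

Let $|t|\le\frac12$ and $u=t+J_\sigma(t)h$. Since $J_\sigma$ is nondecreasing and vanishes near $0$, we have $\operatorname{sgn}u=\operatorname{sgn}t$. Also $|t-J_\sigma(t)h|\le h/2+\theta/4$, so

$$|2u+2\theta-4hJ_\sigma(t)|\le h+\tfrac52\theta<\tfrac32h.$$

The formula for $s_+$ therefore applies. With $E=\bigcup_j(t_j,t_j+\delta_j)$, equation (6) gives

$$U_+'-U_-'=2\theta-2h\mathbf 1_E\quad\text{a.e. on }[-\tfrac12,\tfrac12],\qquad h|E|\le\theta/4. \tag{7}$$

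**Maximizing over $\sigma$.** The sign $\sigma=+1$ wins when

$$x_2>\gamma(x_1):=\tfrac k4\big(U_-(x_1)-U_+(x_1)\big).$$

Add a common constant to all $c_{+,j}$ so that $\gamma$ has mean zero on $[-\frac12,\frac12]$. By (7), $|\gamma|\le\theta<\frac12$ on this interval. Writing $\Gamma(t)=\int_{-1/2}^t\gamma$, we get

$$\Pr(\sigma=\pm1,\ X_1<t)=\tfrac12\big(t+\tfrac12\big)\mp\Gamma(t). \tag{8}$$

We have $\Gamma(\pm\frac12)=0$ and $-\Gamma''=\frac k2(\theta-h\mathbf 1_E)$. Hence

$$\Gamma(t)=\frac k2\int_{-1/2}^{1/2}g(t,s)\big(\theta-h\mathbf 1_E(s)\big)\,ds,\qquad 
g(t,s)=\big(\tfrac12+\min(t,s)\big)\big(\tfrac12-\max(t,s)\big).$$

This kernel satisfies $0\le g(t,s)\le\frac14-t^2$ and $\int g(t,s)\,ds=\frac12(\frac14-t^2)$. With (7), we obtain

$$\frac{k\theta}8\Big(\frac14-t^2\Big)\le\Gamma(t)\le\frac\theta{16}. \tag{9}$$

**Balancing the rows.** Consider the map

$$(\delta_j)_j\longmapsto\big(2\Gamma(t_j)+2\Gamma(t_j+\delta_j)\big)_j ,$$

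where $\Gamma$ depends on $\delta$ through $E$. It is continuous by the integral formula, and it maps $[0,\theta/4]^{2N}$ into itself by (9). By Brouwer's theorem it has a fixed point, which we now take as $\delta$.

By (8), the fixed-point equations say that

$$\Pr(\sigma=+1,\ X_1<t_j+\delta_j)=\Pr(\sigma=-1,\ X_1<t_j)\qquad\text{for all }j.$$

Both signs also have total probability $\frac12$. So the law $\beta$ of

$$B=(J_\sigma(X_1)h,\ 2\sigma)$$

is invariant under the reflection $S(z_1,z_2)=(z_1,-z_2)$.

**The two barycenters.** Let $Z$ be the maximizer just computed. The affine piece indexed by $(\sigma,J_\sigma(X_1))$ is active at $Z$, so $B\in\partial\Psi_2(Z)$. By (5) and (6), almost surely,

$$\operatorname{sgn}Z_1=\operatorname{sgn}X_1,\quad 3\le|Z_1|\le7,\qquad 
\operatorname{sgn}Z_2=\sigma,\quad\tfrac32\le|Z_2|\le4.$$

Let $\alpha$ be the law of $A=\nabla\Psi_1(Z)$. Then $|A_1|\le6$ and $|A_2|=2h^2|Z_2|\le8h^2$. In particular, $X$, $A$ and $B$ lie in $\Omega$. By Lemma 10 and uniqueness, $\mu_P$ is the law of $Z/3$.

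Let $\alpha'$ be the law of $SA$. Then $W_\infty(\alpha,\alpha')\le16h^2$. Since $\rho_\square$ and $\beta$ are invariant under $S$, the barycenter $\mu_Q$ is the law of $SZ/3$.

Both barycenters are supported on $\{|z_1|\ge1,\ |z_2|\ge\frac12\}$. The four components of this set are at mutual distance at least $1$. By (8), the upper left component has mass $\frac14-\Gamma(0)$ under $\mu_P$ and mass $\frac14+\Gamma(0)$ under $\mu_Q$. By (9),

$$W_p^p(\mu_P,\mu_Q)\ge2\Gamma(0)\ge\frac{k\theta}{16}\ge\frac{ah}{32}.\qquad∎$$

## Appendix E. Proof of Theorem 9

Apply Lemma 10 with $Y_0=X\sim\rho_\square$, $\lambda_0=1-2\lambda$, and the two functions $\Psi_\pm(z)=|v_\pm\cdot z|$, each of weight $\lambda$. We have

$$\lambda\big(\Psi_+(z)+\Psi_-(z)\big)=\max\big\{\xi\cdot z:\ \xi\in\{(\pm\lambda,0),(0,\pm\lambda/2)\}\big\}.$$

So $Z=\lambda_0X+\xi$, where $\xi$ maximizes $|\lambda_0X+\xi|$ among these four points.

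Put $q(z)=|z_2|-2|z_1|$. Comparing the four values gives two cases, up to a null set.

- If $\lambda_0q(X)>3\lambda/4$, then $\xi$ is vertical and $q(Z)=\lambda_0q(X)+\lambda/2>\frac14$.
- If $\lambda_0q(X)<3\lambda/4$, then $\xi$ is horizontal and $q(Z)=\lambda_0q(X)-2\lambda<-\frac14$.

In particular $v_\pm\cdot Z\ne0$. Since $Z$ is an odd function of $X$, the vector $\nabla\Psi_\pm(Z)$ has law $\nu_\pm$. Hence $\mu_{P_\lambda}$ is the law of $Z$.

The first case consists of two triangles in the square, whose total area is

$$\mu_{P_\lambda}\big(q\ge\tfrac14\big)=\Big(\frac12-\frac{3\lambda}{4(1-2\lambda)}\Big)^2.$$

On $[\frac15,\frac14]$, this function of $\lambda$ has derivative at most $-\frac12$. Since $q$ is $\sqrt5$-Lipschitz, the sets $\{q\ge\frac14\}$ and $\{q\le-\frac14\}$ are at distance at least $\frac15$. Every coupling of $\mu_{P_\lambda}$ and $\mu_{P_{\lambda'}}$ must move mass at least $|\lambda-\lambda'|/2$ between these sets. This proves the first claim.

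For the second claim we use Le Cam's two-point method. Take $\lambda=\frac14$ and $\lambda'=\frac14-\tau$, with $\tau=1/(20\sqrt m)$. Then

$$\mathrm{KL}(P_{\lambda'}\,\|\,P_\lambda)\le\chi^2(P_{\lambda'}\,\|\,P_\lambda)=16\tau^2.$$

By Pinsker's inequality, the two laws of the $m$-sample are within total variation $\frac12$. By the triangle inequality, the two risks of any estimator then sum to at least $\frac12W_p(\mu_{P_\lambda},\mu_{P_{\lambda'}})$. The larger risk is therefore at least

$$\tfrac1{20}(\tau/2)^{1/p}\ge\tfrac1{800}\,m^{-1/(2p)}.\qquad∎$$
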